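\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\one}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cE}{\mathcal E}
\newcommand{\Lap}{\textup{(L)}}
\newcommand{\LapS}{\textup{(L$^+$)}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\softmax}{softmax}

\title{When Label Features Add Up:\\ A Laplacian Criterion for Multi-Label Neural Collapse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
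We study multi-label Neural Collapse for the pick-all-labels loss with unconstrained features and imbalanced, correlated labels. \citet{li} conjectured that the feature of a label set remains a scaled average of its single-label features when the single-label data are imbalanced. \citet{ma} stated an exact law of this kind for general label counts. We show that this law is false and prove a replacement. As regularization vanishes, every feature becomes the unweighted sum of its single-label features if the inverse square root of the centered label second-moment matrix is a graph Laplacian. When all pairs of labels occur, this condition is also necessary. It holds for arbitrary single-label counts, even with nested co-occurrences of arbitrary strength, so the conjecture is true in the limit. The error is of order exactly $1/\log(1/\tau)$ in the regularization level $\tau$. At fixed regularization, with at least five labels and a classifier of full rank, the exact law for pairs holds only if the classifier is a simplex equiangular tight frame. We also obtain two-term expansions of the logits and of the optimal value, and an exact threshold for multi-label minority collapse.
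\end{abstract}

\section{Introduction}

Classifiers trained past zero error on balanced data tend to a rigid last-layer geometry, called Neural Collapse (NC) \citep{papyan}. The features of each class merge into one prototype. The prototypes form a simplex equiangular tight frame (ETF) and align with the classifier vectors. In the unconstrained features model (UFM) this geometry is the global optimum \citep{zhu}.

The theory has been extended in two ways. For multi-label data that are balanced within each multiplicity, \citet{li} proved that the prototype $h_S$ of a label set $S$ is a multiple of $\sum_{k\in S}h_k$, with a factor depending only on $|S|$. For imbalanced single-label data, the ETF is lost and minority classifiers can merge \citep{fang,seli,hong}.

Less is known when both effects are present. \citet{li} conjectured that their scaled-average law survives imbalance of the multiplicity-one data, and they expected a form of minority collapse there. \citet{ma} took up this question. They proved a spectral lower bound on the risk. They also stated a structural theorem, according to which every global minimizer satisfies
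\begin{equation}\label{eq:claimed}
h_k-\frac1K\sum_{l}h_l=C_1w_k,\qquad h_S=C_{|S|}\sum_{k\in S}w_k\quad(|S|\ge2),
\end{equation}
where the $w_k$ are the classifier vectors. (They write $w_k$ as $\sqrt{r_k}\,u_k$ with $u_k:=w_k/\sqrt{r_k}$, where $r_k$ is a class count.)

The centering and within-group collapse parts of that theorem are correct, but \eqref{eq:claimed} is not. Its proof assumes that an affine lower bound on the loss, with one parameter per multiplicity, is attained at every label set. Under multiplicity-one imbalance both identities fail for all sufficiently weak regularization (Corollary~\ref{cor:conj}). The conjecture therefore needs a different argument, and general counts need a different statement.

\textbf{Our Contributions.} Let $\Sigma$ be the centered second-moment matrix of the labels and let $L$ be its inverse square root on the centered subspace.
\begin{itemize}
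\item \textbf{A Necessary and Sufficient Criterion.} If $L$ is a graph Laplacian, then $h_S=\sum_{k\in S}h_k$ in the limit of vanishing regularization. If it is not, and all pairs occur, the scaled-average law fails in the limit for every choice of the scale (Theorem~\ref{thm:main}).
\item \textbf{Resolution of the Scaled-Average Conjecture.} In the model of \citet{ma}, the conjecture is true in the limit for every multiplicity-one count profile, and false as an exact identity. We determine the order of the error (Theorems~\ref{thm:rigid} and~\ref{thm:data}, Corollary~\ref{cor:conj}).
\item \textbf{Sharper Lower Bounds.} We reduce the coefficient in the bound of \citet{ma} by a factor of at least $\sqrt{8(K-1)}$ and remove its non-degeneracy assumption. Under the strict criterion we find the optimal value to second order (Theorem~\ref{thm:lower}).
\item \textbf{Minority Collapse.} We give the exact regularization level at which two exchangeable labels merge, whatever the other counts are (Theorem~\ref{thm:minority}).
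\end{itemize}

\section{Related Works}

\paragraph{Neural Collapse on imbalanced datasets.}
\citet{fang} discovered minority collapse. For single-label data with two class sizes, \citet{seli} proved that the normalized logits converge to the centered label matrix as regularization vanishes. This is their SELI geometry, and it already shows that the first identity in \eqref{eq:claimed} can fail. Also for two class sizes, \citet{hong} found the minority-collapse threshold and a logarithmic convergence rate. For general class sizes they proved uniqueness and block structure of the logits. Specialized to single labels, our results give the SELI limit for arbitrary class sizes, together with the next term.

\paragraph{Multi-label and soft-label collapse.}
Apart from \citet{li} and \citet{ma}, the closest work is \citet{zhao} on next-token prediction. They identify the limit of the regularization path with a nuclear-norm max-margin problem. They prove that the centered support matrix solves it for fully symmetric supports, and propose that matrix as an empirical proxy in general. The idea of using the polar factor of the centered label matrix as a dual certificate, which succeeds when that factor has the right signs, is due to \citet{seli} and \citet{zhao}. Our matrix $LY$ is this polar factor. We add a proof of the sign condition without symmetry, its necessity for the scaled-average law, sharp rates, and rigidity at fixed regularization.

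\paragraph{Tools from optimization and matrix analysis.}
The nuclear-norm reformulation is standard \citep{recht,zhu}. Logarithmic rates and entropic duals are familiar from linear classification \citep{soudry,ji}. The induction in Lemma~\ref{lem:laminar} is the known argument that strictly ultrametric matrices have diagonally dominant Stieltjes inverses \citep{mms,nabben}. Transferring a sign pattern from resolvents to a fractional power by an integral formula is also classical.

\section{Problem Setting}

\subsection{Basic Notation}

\paragraph{Data and multiplicity groups.}
There are $K\ge3$ labels and $N$ samples. Sample $i$ carries a nonempty proper subset $S_i\subset[K]$, whose size is its multiplicity. Let $r_S$ count the samples with label set $S$, and let $N_m=\sum_{|S|=m}r_S$. A set is \emph{observed} if $r_S>0$. We write $y_S$ for the indicator vector of $S$, and $Y\in\R^{K\times N}$ for the matrix with columns $y_{S_i}$. The subscripts $k$ and $jk$ on counts, features and logits stand for $\{k\}$ and $\{j,k\}$. The $l$-th entry of a vector $x$ is $x(l)$, and logarithms act entrywise.

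\paragraph{Model.}
As in \citet{ma}, the classifier $W\in\R^{K\times d}$ has rows $w_k^\top$, the features $H\in\R^{d\times N}$ are free, and there is no bias. The pick-all-labels (PAL) loss is
\[
\ell(z,y_S)=|S|\log\sum_le^{z(l)}-y_S^\top z .
\]
With $g(WH)$ the average loss over the columns of $WH$, the objective is
\[
f(W,H)=g(WH)+\frac{\lambda_W}2\|W\|_F^2+\frac{\lambda_H}2\|H\|_F^2,\qquad\lambda_W,\lambda_H>0 .
\]
Put
\[
\tau=N\sqrt{\lambda_W\lambda_H},\qquad T=\log(1/\tau).
\]
Multiplying $W$ and dividing $H$ by $(\lambda_W/\lambda_H)^{1/4}$ reduces the problem to $\lambda_W=\lambda_H=\tau/N$, which we assume from now on. At a global minimizer all samples with label set $S$ share one feature $h_S$ (Lemma~\ref{lem:kkt}), and we set $z_S=Wh_S$. Asymptotic statements refer to $\tau\to0$ with the counts fixed. Implied constants depend only on the counts.

\paragraph{Spectral quantities.}
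Let $\Pi=I-\frac1K\one\one^\top$ and
\[
\Sigma_m=\sum_{|S|=m}r_S\,\Pi y_Sy_S^\top\Pi,\qquad
\Sigma=\sum_m\Sigma_m=\Pi YY^\top\Pi,\qquad
L=(\Sigma^\dagger)^{1/2}.
\]
Let $\kappa$ be the least eigenvalue of $\Sigma$ on $\one^\perp$. The constant $\kappa_m$ of \citet{ma} is the least eigenvalue of $\Sigma_m/N_m$ on $\one^\perp$. Define
\[
a_{jk}=-L_{jk}\quad(j\ne k),\qquad a_{lS}=\sum_{k\in S}a_{lk}\quad(l\notin S).
\]
Finally, $\eta(x)=-x\log x$ with $\eta(0)=0$, and $\ell_0=\sum_mN_m\,m\log m$.

\subsection{Assumptions}

\begin{assumption}\label{ass}
Throughout, $d\ge K-1$ and $r_k\ge1$ for every label $k$.
\end{assumption}

This gives $\kappa\ge1$. We do not require $\kappa_m>0$ for $m\ge2$. The following two conditions are assumed only where stated:
\[
\Lap\quad a_{jk}\ge0\ \text{ for all }j\ne k,\qquad\qquad
\LapS\quad a_{jk}>0\ \text{ for all }j\ne k .
\]

\begin{remark}
Since $L\one=0$, condition \Lap{} says that $L$ is the Laplacian of a graph on the labels with edge weights $a_{jk}$. Equivalently, the simplex with Gram matrix $\Sigma^{1/2}$ has no obtuse dihedral angle \citep{fiedler}. It can be checked with one $K\times K$ eigendecomposition.
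\end{remark}

\section{Main Results}

All proofs are in Appendix~\ref{app:proofs}. For the lower bound, fix numbers $c_m>0$ and put
\[
\gamma_m=\frac{m}{(1+c_m)(K-m)},\qquad
\Gamma=\frac1N\sum_mN_m\Bigl[m\log m+m\,\eta\Bigl(\frac{c_m}{1+c_m}\Bigr)+(K-m)\,\eta(\gamma_m)\Bigr].
\]
These are the constants $\gamma_{1,m}$ and $\Gamma_2$ of \citet{ma}.

\begin{theorem}[Lower bound and optimal value]\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(1)] For every $(W,H)$,
\[
g(WH)-\Gamma\ge-\frac1N\Bigl\|\sum_m\Bigl(\frac{K\gamma_m}m\Bigr)^2\Sigma_m\Bigr\|_\op^{1/2}\,\|W\|_F\|H\|_F .
\]
\item[(2)] Under \LapS,
\[
N\min f=\ell_0+\tau\Bigl[(T+1)\Tr\Sigma^{1/2}+\sum_Sr_S\sum_{l\notin S}\eta(a_{lS})\Bigr]+O(\tau/T).
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:compare}
The bound of \citet{ma} is (1) at global minimizers, with the square root of the operator norm replaced by $\sum_mN_m\gamma_mA_m$, where
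\[
A_m^2=\frac{m(K-m)}{K\kappa_m}\Bigl[\frac{2K}{N_m}+\frac{2K^2}{m^2}\max_{|S|=m}\sum_{j\in S}\frac1{N_m^j}\Bigr],
\qquad N_m^j=\sum_{|S|=m,\ S\ni j}r_S .
\]
Whenever that coefficient is defined, it is at least $\sqrt{8(K-1)}$ times ours.
\end{remark}

From here on, $(W,H)$ is any global minimizer. When all pairs are observed and $H\neq0$, we measure the failure of the scaled-average law by
\[
\cE(\tau)=\min_{C\in\R}\ \max_{j\ne k}\ \frac{\|h_{jk}-C(h_j+h_k)\|}{\|H\|_F}.
\]
Each $\|h_S\|$ has the same order $\sqrt T$ as $\|H\|_F$ (Lemma~\ref{lem:scale}), so this is a relative error.

\begin{theorem}[Laplacian criterion and geometric structure]\label{thm:main}
\leavevmode

\textbf{(1) Sufficiency.} Assume \Lap{} and $\tau<1$. There is a number $\delta\le\bigl(2NK/(\sqrt\kappa\,T)\bigr)^{1/2}$ such that every observed $S$ satisfies
\begin{align}
\Bigl\|h_S-\sum_{k\in S}h_k\Bigr\|&\le\sqrt{|S|+1}\;\delta\,\|H\|_F,\label{eq:sum}\\
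\Bigl\|h_S-\sum_{k\in S}\sum_{l\notin S}a_{kl}(w_k-w_l)\Bigr\|&\le\delta\,\|H\|_F.\label{eq:cut}
\end{align}

\textbf{(2) Necessity.} If all pairs are observed and \Lap{} fails, then $\liminf_{\tau\to0}\cE(\tau)>0$.

\smallskip
\textbf{(3) Expansion.} Under \LapS{} one may take $\delta=O(1/T)$, and
\begin{gather}
z_S=\Pi\Bigl(Ty_S+\sum_{l\notin S}\log(a_{lS})\,e_l\Bigr)+O(1/T),\label{eq:expansion}\\
WW^\top=T\,\Sigma^{1/2}+O(1),\qquad H^\top H=T\,Y^\top LY+O(1).\notag
\end{gather}
In particular, $\rank W=K-1$ for all small $\tau$.

\smallskip
\textbf{(4) Sharpness.} Assume \LapS, that all pairs are observed, and that $\Sigma$ is not a multiple of $\Pi$. Then $\cE(\tau)=\Theta(1/T)$. If also $K\ge5$, there is a pair for which the distance from $h_{jk}$ to $\operatorname{span}\{h_j,h_k\}$ is $\Theta(\|H\|_F/T)$.
\end{theorem}

Thus, when all pairs are observed, $\cE(\tau)\to0$ if and only if $L$ is a graph Laplacian.

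\begin{remark}
Inequality \eqref{eq:cut} replaces \eqref{eq:claimed}: a prototype is a weighted sum of classifier differences over the edges that leave $S$. The counts affect this relation between features and classifiers. They do not affect the relation \eqref{eq:sum} among features, whose weights all equal one. Under the hypotheses of the last claim in (4), no count-dependent weights can improve the order of its error.
\end{remark}

The next theorem concerns a fixed $\tau$. For $\alpha>0$, let $C_m(\alpha)$ be the unique positive root $C$ of
\begin{equation}\label{eq:Cm}
\tau C\,(me^{\alpha C}+K-m)=K .
\end{equation}

\begin{theorem}[Rigidity at fixed regularization]\label{thm:rigid}
Let $\tau>0$ and suppose that $\rank W=K-1$. The following are equivalent.
\begin{enumerate}
\item[(a)] The classifier is a simplex ETF, that is, $WW^\top$ is a multiple of $\Pi$.
\item[(b)] $\sum_mC_m(\alpha)^2\,\Sigma_m=\Pi$ for some $\alpha>0$.
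\item[(c)] Both identities in \eqref{eq:claimed} hold for some constants.
\item[(d)] The first identity in \eqref{eq:claimed} holds for some constant.
\end{enumerate}
If $K\ge5$ and all pairs are observed, they are also equivalent to:
\begin{enumerate}
\item[(e)] There is a constant $C$ with $h_{jk}=C(h_j+h_k)$ for all $j\ne k$.
\end{enumerate}
\end{theorem}

We now verify the criterion for large classes of data. A family of sets is \emph{laminar} if any two members are nested or disjoint.

\begin{theorem}[Data that satisfy the criterion]\label{thm:data}
Each of the following implies \LapS.
\begin{enumerate}
\item[(1)] The counts $r_k\ge1$ are arbitrary, and $r_S=n_{|S|}+\tilde r_S$ for $2\le|S|\le K-1$, where $n_m\ge0$, $\tilde r_S\ge0$, and $\{S:\tilde r_S>0\}$ is laminar.
\item[(2)] $\|\Sigma\|_\op<\bigl(\frac K{K-2}\bigr)^2\kappa$.
\end{enumerate}
\end{theorem}

By \emph{multiplicity-one imbalance} we mean that $r_S=n_{|S|}$ for $|S|\ge2$, while the $r_k$ are not all equal. This is the setting of the conjecture and of the experiments in \citet{ma}. Define the effective counts
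\[
\nu_k=r_k+\sum_{m\ge2}n_m\binom{K-2}{m-1}.
\]

\begin{corollary}[The scaled-average conjecture]\label{cor:conj}
Under multiplicity-one imbalance, \LapS{} holds with
\begin{equation}\label{eq:weights}
a_{jk}=\frac1\pi\int_0^\infty\frac{dt}{\sqrt t\,(\nu_j+t)(\nu_k+t)\sum_l(\nu_l+t)^{-1}} .
\end{equation}
Moreover:
\begin{enumerate}
\item[(1)] Every observed $S$ has $h_S=\sum_{k\in S}h_k$ up to relative error $O(1/T)$. If $n_2>0$, then $\cE(\tau)=\Theta(1/T)$.
\item[(2)] At every $\tau$ with $\rank W=K-1$, the first identity in \eqref{eq:claimed} fails. If $K\ge5$ and $n_2>0$, then also $\cE(\tau)>0$ at every such $\tau$.
\item[(3)] For each $m\ge2$ with $n_m>0$, the second identity in \eqref{eq:claimed} fails at multiplicity $m$ for all small $\tau$.
\end{enumerate}
\end{corollary}

Our last result treats the minority collapse anticipated by \citet{li}. Let $\Delta_{jk}$ be the number of samples that carry exactly one of the labels $j$ and $k$.

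\begin{theorem}[Minority collapse]\label{thm:minority}
Let $\tau>0$ and $j\ne k$.
\begin{enumerate}
\item[(1)] If $w_j=w_k$, then $2\tau^2\ge\Delta_{jk}$. The converse holds whenever exchanging $j$ and $k$ preserves all counts.
\item[(2)] Assume multiplicity-one imbalance. If $r_j=r_k$, then $w_j=w_k$ exactly when $\tau^2\ge\nu_k$. If $r_j\ne r_k$, then $w_j=w_k$ only if both vectors vanish.
\end{enumerate}
\end{theorem}

For single-label data this is the threshold $\tau=\sqrt{r_k}$ that \citet{hong} obtained with two class sizes. Balanced multi-label samples move it to $\sqrt{\nu_k}$.

\section{Examples}

We report no network experiments. The following are closed-form evaluations of the theorems.

\paragraph{Imbalance confined to multiplicity one.}
One training set of \citet{ma} has $K=10$, $n_2=200$, five classes with $r_k=3100$ and five with $r_k=310$. The eigenvalues of $\Sigma$ are $4700$ on contrasts among majority classes, $1910$ on contrasts among minority classes, and $3305$ on the contrast between the groups. Theorem~\ref{thm:main}(3) gives
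\[
\frac{\|w_k\|^2}T\to\frac45\sqrt{\nu_k}+\frac{\sqrt{3305}}{10},\qquad
\frac{\|h_k\|^2}T\to\frac4{5\sqrt{\nu_k}}+\frac1{10\sqrt{3305}},\qquad
\frac{\|\sum_kh_k\|^2}T\to0 .
\]
The minority-to-majority norm ratio tends to about $0.82$ for classifiers and $1.22$ for centered features. Identity \eqref{eq:claimed} would make these ratios equal.

\paragraph{Correlation with balanced marginals.}
Let $K=4$ and $r_k=n$. Give the pairs $12,23,34,41$ count $s\ge1$ and the pairs $13,24$ count $s'\ge1$. Then $\Sigma$ has eigenvalue $n+2s'$ on $(1,-1,1,-1)$ and $n+2s$ on its complement in $\one^\perp$. Hence
\[
a_{12}=\frac1{4\sqrt{n+2s'}},\qquad a_{13}=\frac1{2\sqrt{n+2s}}-\frac1{4\sqrt{n+2s'}} ,
\]
and the other weights follow by symmetry. So $\cE(\tau)\to0$ if and only if $n+2s\le4(n+2s')$. This fails for $(n,s,s')=(1,6,1)$, although all labels are equally frequent in each multiplicity and $\kappa_1,\kappa_2>0$. Balance at multiplicity one therefore does not ensure the scaled-average law, even in the limit. The example also shows that the constant in Theorem~\ref{thm:data}(2) is optimal for $K=4$.

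\section{Conclusion and Future Perspectives}

\subsection{Summary of Key Contributions}
The signs of the entries of $(\Sigma^\dagger)^{1/2}$ decide whether multi-label features add up in the terminal regime. Multiplicity-one imbalance never violates the sign condition. It distorts the classifier and breaks self-duality, yet it perturbs the sum law only at order $1/\log(1/\tau)$. Correlation can violate the condition, and the error then persists.

\subsection{Limitations and Future Work}
Our results concern global minimizers of the UFM with $d\ge K-1$. The necessity proof uses all pairs, and we do not describe the limit when \Lap{} fails. Theorem~\ref{thm:rigid} does not cover rank-deficient classifiers. The model of \citet{li} also has a regularized bias. Theorem~\ref{thm:main}(1), and with it the limiting form of the conjecture, extends to that model (Remark~\ref{rem:bias}). We have not extended the other results.

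\appendix

\section{Proof Sketches}

The proofs work with the rescaled residuals. For a global minimizer put $Z=WH$, $A=WW^\top$, and
\[
p_S=\softmax(z_S),\qquad b_S=\frac{y_S-|S|\,p_S}\tau .
\]
Let $B\in\R^{K\times N}$ have columns $b_{S_i}$, and put
\[
B_*=LY,\qquad\delta=\|B-B_*\|_F .
\]

\noindent\textbf{(I) Sufficiency and expansion.}
Stationarity gives $h_S=W^\top b_S$, so features add up if residuals do. The matrix $B$ maximizes an entropy over a set defined by a norm bound and sign constraints. The leading term of this entropy is maximized by $B_*$, whose columns $Ly_S$ are additive. Condition \Lap{} makes $B_*$ feasible.

\smallskip
\noindent\textbf{(II) Necessity.}
In the limit, the law for pairs forces the excess single-label margins to form a pseudometric. A stationary-distribution argument shows that it vanishes. This identifies $L$ with the limiting single-label residual matrix, which has the required signs.

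\smallskip
\noindent\textbf{(III) Rigidity.}
An exact law expresses $p_{jk}$ through both the sum and the product of $p_j$ and $p_k$. This yields $K$ matrices of rank at most two with the same off-diagonal entries. For $K\ge5$ that is possible only for an ETF.

\section{Proofs of the Main Results}\label{app:proofs}

We keep the notation above. The lemmas in Appendices~\ref{app:tech} and~\ref{app:tools} do not depend on this appendix.

\subsection{Proof of Theorem~\ref{thm:lower} and Remark~\ref{rem:compare}}

For a sample of multiplicity $m$, apply Lemma~\ref{lem:gibbs} with $x$ equal to $c_m/(1+c_m)$ on $S$ and to $\gamma_m$ off $S$. Then $y_S-x=(K\gamma_m/m)\Pi y_S$. Let $X$ have these vectors as columns. Summing over samples gives
\[
N\bigl(g(WH)-\Gamma\bigr)\ge-\langle X,WH\rangle\ge-\|X\|_\op\|W\|_F\|H\|_F .
\]
Since $XX^\top=\sum_m(K\gamma_m/m)^2\Sigma_m$, this proves (1).

By Lemmas~\ref{lem:dual} and~\ref{lem:stable}, $N\min f=\ell_0+\psi(B_*)+O(\tau/T)$. Formula \eqref{eq:psi} and the identity $\langle B_*,Y\rangle=\Tr\Sigma^{1/2}$ now give (2).

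For the remark, $\Tr\Sigma_m=N_mm(K-m)/K$ gives
\begin{equation}\label{eq:ours}
\|X\|_\op\le\sum_m\frac{K\gamma_m}m\sqrt{\frac{N_mm(K-m)}K},\qquad
\kappa_m\le\frac{m(K-m)}{K(K-1)}\le\frac K{4(K-1)} .
\end{equation}
Averaging over $S$ and using $\sum_jN_m^j=mN_m$ with Cauchy--Schwarz,
\[
\max_{|S|=m}\sum_{j\in S}\frac1{N_m^j}\ge\frac mK\sum_j\frac1{N_m^j}\ge\frac K{N_m}.
\]
Hence $N_m\gamma_mA_m$ is at least $\sqrt{2K/\kappa_m}\ge\sqrt{8(K-1)}$ times the $m$-th summand in \eqref{eq:ours}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{(i) Proof of statement (1).}
Lemma~\ref{lem:stable} bounds $\delta$. By Lemma~\ref{lem:kkt}, $h_S=W^\top b_S$ and $\|W\|_\op\le\|H\|_F$. Since $L\one=0$ and $a_{kl}=a_{lk}$,
\[
W^\top Ly_S=\sum_{k\in S}\sum_{l\ne k}a_{kl}(w_k-w_l)=\sum_{k\in S}\sum_{l\notin S}a_{kl}(w_k-w_l).
\]
As $\|b_S-Ly_S\|\le\delta$, this gives \eqref{eq:cut}. For $|S|\ge2$, the vector $b_S-\sum_{k\in S}b_k$ is a signed sum of $|S|+1$ different columns of $B-B_*$. Its norm is at most $\sqrt{|S|+1}\,\delta$, which gives \eqref{eq:sum}.

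\paragraph{(ii) Proof of statement (2).}
Suppose that all pairs are observed and that $\cE(\tau)\to0$ along a sequence $\tau\to0$. We prove \Lap.

\emph{Step 1: the limit.} By Lemmas~\ref{lem:scale} and~\ref{lem:kkt} we may pass to a subsequence with $A/T\to\bar A$ and $B\to\bar B$. Then
\[
Z/T\to\bar Z=\bar A\bar B,\qquad\bar A\succeq0,\qquad\bar A\one=0,\qquad\bar A^2=\bar Z\bar Z^\top .
\]
Each $\bar b_S$ sums to zero and is nonpositive off $S$. Dividing \eqref{eq:margin} by $T$ and using $|b_S(l)|\le1$, we obtain
\begin{equation}\label{eq:slack}
\bar z_S=\Pi(y_S-\zeta_S),\qquad\zeta_S\ge0,\qquad\zeta_S(l)=0\ \text{ if }l\in S\text{ or }\bar b_S(l)\ne0 .
\end{equation}
Here $\zeta_S(l)=\lim(-\log|b_S(l)|)/T$ for $l\notin S$. In particular $\bar A\bar b_S=\bar z_S\ne0$, so
\[
0<\bar b_S^\top\bar A\bar b_S=\bar b_S^\top(y_S-\zeta_S)=-\sum_{l\notin S}\bar b_S(l).
\]
Therefore each $\zeta_S$ vanishes at some label outside $S$.

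\emph{Step 2: a pseudometric.} Let $C_\tau$ attain the minimum in $\cE(\tau)$. Then
\begin{equation}\label{eq:logitdefect}
\|z_{jk}-C_\tau(z_j+z_k)\|\le\cE(\tau)\|H\|_F^2 ,
\end{equation}
and the right side is $o(T)$. Some $\bar z_j+\bar z_k$ is nonzero, because $K\ge3$ and $\bar z_1\ne0$. So $C_\tau$ converges to some $C$, and $\bar z_{jk}=C(\bar z_j+\bar z_k)$ for all pairs. Since $\bar z_{jk}\neq0$, we have $C\ne0$.

Put $D_{lk}=\zeta_k(l)$, so that $D\ge0$ and $D_{kk}=0$. Comparing coordinates $j$ and $k$ of $\bar z_{jk}$ gives $D_{jk}=D_{kj}$. Comparing coordinates $j$ and $l\notin\{j,k\}$ gives
\begin{equation}\label{eq:triangle}
1+\zeta_{jk}(l)=C\,(1-D_{jk}+D_{lj}+D_{lk}).
\end{equation}
By Step 1 we can choose $j\ne k$ with $D_{jk}=0$, and then $l\notin\{j,k\}$ with $\zeta_{jk}(l)=0$. This shows that $0<C\le1$. Now \eqref{eq:triangle} yields $D_{jk}\le D_{lj}+D_{lk}$ for all distinct $j,k,l$. Thus $D_{jk}=0$ defines an equivalence relation.

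\emph{Step 3: $D=0$.} Let $U$ be an equivalence class. By \eqref{eq:slack}, each $\bar b_k$ with $k\in U$ is supported in $U$. The numbers $-\bar b_k(l)$, $k,l\in U$, therefore form the generator of a Markov chain on $U$. Let $\omega$ be a stationary distribution, extended by zero. Then $\sum_k\omega(k)\bar b_k=0$. Applying $\bar A$ gives $\Pi(\omega-D\omega)=0$, so $\omega-D\omega$ is constant. On $U$ this vector equals $\omega$, which is positive somewhere. Off $U$ it is negative. Hence $U=[K]$ and $D=0$.

\emph{Step 4: identification of $L$.} Let $\Lambda=[\bar b_1,\dots,\bar b_K]$. Step 3 gives $\bar A\Lambda=\Pi$. Since $\bar A\one=0$ and $\Pi\Lambda=\Lambda$, it follows that $\Lambda=\bar A^\dagger$. This matrix is positive definite on $\one^\perp$ and has nonpositive off-diagonal entries. For observed $S$ we have $\bar b_S=\Lambda(y_S-\zeta_S)$, so \eqref{eq:slack} gives
\[
0=\zeta_S^\top\bar b_S=\zeta_S^\top\Lambda y_S-\zeta_S^\top\Lambda\zeta_S .
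\]
The term $\zeta_S^\top\Lambda y_S$ is nonpositive, because $\zeta_S$ and $y_S$ are nonnegative with disjoint supports. Hence $\zeta_S^\top\Lambda\zeta_S=0$. So $\zeta_S$ is constant, and therefore zero. We conclude that $\bar Z=\Pi Y$, $\bar A=\Sigma^{1/2}$ and $L=\Lambda$. This proves \Lap.

\paragraph{(iii) Proof of statement (3).}
Lemma~\ref{lem:stable} gives $\delta=O(1/T)$. We have $z_S=\Pi\log(y_S-\tau b_S)$. On $S$ the entries of this logarithm are $O(\tau)$. For $l\notin S$ the entry is
\[
-T+\log\bigl(a_{lS}+O(1/T)\bigr)=-T+\log a_{lS}+O(1/T).
\]
This is \eqref{eq:expansion}. Now substitute $Z=T\Pi Y+O(1)$ and $B=LY+O(1/T)$ into $WW^\top=ZB^\top$ and $H^\top H=B^\top Z$.

\paragraph{(iv) Proof of statement (4).}
The upper bounds follow from (1) and (3). Put $x_{jk}=1/a_{jk}$. These numbers are not all equal, since otherwise $L$ and $\Sigma$ would be multiples of $\Pi$.

Suppose that $T\cE(\tau)\to0$ along a sequence. By \eqref{eq:logitdefect}, $z_{jk}-C_\tau(z_j+z_k)\to0$ for all pairs. Dividing by $T$ shows that $C_\tau\to1$. Subtracting coordinate $l\notin\{j,k\}$ from coordinate $j$ and using \eqref{eq:expansion}, we get
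\[
(1-C_\tau)T\to\log\frac{(a_{lj}+a_{lk})\,a_{jk}}{a_{lj}\,a_{lk}}=\log\frac{x_{lj}+x_{lk}}{x_{jk}} .
\]
The left side does not depend on $j,k,l$. Hence $(x_{lj}+x_{lk}+x_{jk})/x_{jk}$ does not depend on them either. The three values of $x$ on each triangle are then equal, so all $x_{jk}$ are equal. This is a contradiction.

Now let $K\ge5$. There are distinct $j,k,l,l'$ with
\begin{equation}\label{eq:four}
x_{lj}+x_{lk}\ne x_{l'j}+x_{l'k}.
\end{equation}
Otherwise, for fixed $l\neq l'$, any two of the $K-2\ge3$ numbers $x_{lj}-x_{l'j}$ would sum to zero. They would all vanish, and $x$ would be constant.

Suppose that the distance from $h_{jk}$ to $\operatorname{span}\{h_j,h_k\}$ is $o(\|H\|_F/T)$ along a sequence. Then $z_{jk}-\alpha_\tau z_j-\beta_\tau z_k\to0$ for some scalars. Dividing by $T$ gives $\alpha_\tau,\beta_\tau\to1$, because $\Pi e_j$ and $\Pi e_k$ are independent. By \eqref{eq:expansion}, the difference of coordinates $l$ and $l'$ then tends to $\log(x_{lj}+x_{lk})-\log(x_{l'j}+x_{l'k})$. This limit must be zero, contradicting \eqref{eq:four}. \qed

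\subsection{Proof of Theorem~\ref{thm:rigid}}

The rank assumption and $W^\top\one=0$ make $W^\top$ injective on $\one^\perp$. We first record that
\begin{equation}\label{eq:monotone}
\langle e_j-e_k,\ z_j-z_k\rangle>0\qquad(j\ne k).
\end{equation}
Indeed, $e_j-e_k=\tau(b_j-b_k)+(p_j-p_k)$, and softmax is the gradient of a convex function. So the left side of \eqref{eq:monotone} is at least $\tau\|h_j-h_k\|^2$. If $h_j=h_k$, then $p_j=p_k$ and $W^\top(e_j-e_k)=\tau(h_j-h_k)=0$, which is impossible.

\paragraph{(i) (a) implies all the other statements, and (b) implies (a).}
By \eqref{eq:Cm}, for $|S|=m$ and $z=\alpha C_m(\alpha)\Pi y_S$,
\begin{equation}\label{eq:twolevel}
y_S-m\softmax(z)=\tau C_m(\alpha)\Pi y_S .
\end{equation}
If $A=\alpha\Pi$, then \eqref{eq:twolevel} shows that $C_m(\alpha)W^\top y_S$ is a critical point of the strictly convex function in Lemma~\ref{lem:kkt}(1). It therefore equals $h_S$. This gives (c), (d) and (e). It also gives $BB^\top=\sum_mC_m(\alpha)^2\Sigma_m$, and $BB^\top A=A$ yields (b).

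Conversely, assume (b). Let $B'$ have columns $C_{|S_i|}(\alpha)\Pi y_{S_i}$ and put $Z'=\alpha B'$. Then $B'B'^\top=\Pi$, so $B'$ is a subgradient of the nuclear norm at $Z'$. By \eqref{eq:twolevel}, $Z'$ minimizes the convex function $F$ of Lemma~\ref{lem:kkt}. By uniqueness $Z=Z'$, and $A=(ZZ^\top)^{1/2}=\alpha\Pi$.

\paragraph{(ii) A sufficient condition for (a).}
Suppose that for some $q\in\R^K$ and $\theta\in\R$,
\begin{equation}\label{eq:affine}
p_k=q+\theta e_k\qquad\text{for all }k .
\end{equation}
Then $q$ has positive entries, with sum $c=1-\theta>0$. Also $z_k=\Pi(\log q+\epsilon_ke_k)$, where $\epsilon_k=\log(1+\theta/q(k))$. By \eqref{eq:monotone}, $\theta>0$. Since $\tau b_k=ce_k-q$, we have $\sum_kq(k)b_k=0$ and hence $\sum_kq(k)z_k=0$. So
\[
c\log q(l)+q(l)\log\bigl(1+\theta/q(l)\bigr)
\]
does not depend on $l$. Both terms are strictly increasing in $q(l)$, so $q$ is constant. Then $b_k=(c/\tau)\Pi e_k$ and $Ab_k=z_k=\epsilon_1\Pi e_k$ for all $k$, which gives (a).

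\paragraph{(iii) (d) implies (a).}
From $h_j-h_k=C_1(w_j-w_k)$ and injectivity we get $b_j-b_k=C_1(e_j-e_k)$. Thus $p_j-p_k=(1-\tau C_1)(e_j-e_k)$, which is \eqref{eq:affine}. Since (c) contains (d), statements (a)--(d) are equivalent.

\paragraph{(iv) (e) implies (a).}
Statement (e) gives $z_{jk}=C(z_j+z_k)$ and, by injectivity, $b_{jk}=C(b_j+b_k)$. We have $C\ne0$, since $z_{jk}=0$ would give $b_{jk}=\Pi y_{jk}/\tau\ne0$. Put $u_j=Cp_j+(1-C)e_j$. The two relations say that there are $c_{jk}>0$ with
\begin{equation}\label{eq:sumproduct}
u_j(l)+u_k(l)=2p_{jk}(l)=c_{jk}\,p_j(l)^Cp_k(l)^C\qquad(j\ne k,\ l\in[K]).
\end{equation}
The vectors $u_j$ are distinct. Indeed, $u_j=u_k$ would give $p_{ij}=p_{ik}$ for a third label $i$, and hence $z_j=z_k$, against \eqref{eq:monotone}.

For each $l$ define vectors $t^l,s^l$ and a matrix $Q^l$ by
\[
t^l_j=p_j(l)^{-C},\qquad s^l_j=t^l_j\,u_j(l),\qquad Q^l=s^l(t^l)^\top+t^l(s^l)^\top .
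\]
Each $Q^l$ has rank at most two. By \eqref{eq:sumproduct}, its off-diagonal entries are the numbers $c_{jk}$, which do not depend on $l$. For any indices, not necessarily distinct, expansion gives
\begin{equation}\label{eq:minor}
Q^l_{jk}Q^l_{j'k'}-Q^l_{jk'}Q^l_{j'k}
=-t^l_jt^l_{j'}t^l_kt^l_{k'}\,\bigl(u_j(l)-u_{j'}(l)\bigr)\bigl(u_k(l)-u_{k'}(l)\bigr).
\end{equation}

\emph{Step 1: for each $l$, at least $K-1$ of the numbers $u_1(l),\dots,u_K(l)$ coincide.}
Suppose that this fails for $l_0$. Call $i$ \emph{good} if there are four distinct indices $j,j',k,k'$, all different from $i$, with $u_j(l_0)\ne u_{j'}(l_0)$ and $u_k(l_0)\ne u_{k'}(l_0)$. There are at least two good indices. If no value occurs three times, every index is good, because $K\ge5$. If some value occurs at least three times, every index with that value is good: match two other such indices with two indices that do not have this value.

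Let $i$ be good. The minor of $Q^l$ with rows $i,j,j'$ and columns $i,k,k'$ vanishes. Its only diagonal entry is $Q^l_{ii}$. The cofactor of that entry does not depend on $l$, and it is nonzero by \eqref{eq:minor} at $l_0$. So $Q^l_{ii}$, and with it the whole $i$-th column, does not depend on $l$.

Take a set $J=\{i,i'\}$ of two good indices. By \eqref{eq:minor},
\[
\det Q^l_{JJ}=-(t^l_it^l_{i'})^2\bigl(u_i(l)-u_{i'}(l)\bigr)^2 .
\]
This number does not depend on $l$, and it is nonzero because $u_i\ne u_{i'}$. Hence $Q^l=Q^l_{\cdot J}(Q^l_{JJ})^{-1}Q^l_{J\cdot}$ does not depend on $l$. The nonzero quadratic form $x^\top Q^lx=2\langle s^l,x\rangle\langle t^l,x\rangle$ has at most two linear factors up to scale. So $t^l$ and $t^{l'}$ are proportional for some $l\ne l'$. Then $z_j(l)-z_j(l')=\log(p_j(l)/p_j(l'))$ does not depend on $j$. Taking $j=l$ and $j=l'$ contradicts \eqref{eq:monotone}.

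\emph{Step 2: the form of $u_j$.}
Let $u(l)$ be the common value from Step 1. The $K$ vectors $u_j-u$ are distinct and have disjoint supports. They have the same sum $\mu$, since $\one^\top u_j=1$. If $\mu=0$, at least $K-1$ of them have two or more nonzero entries, so $2(K-1)\le K$, which is false. Thus $\mu\ne0$, and each of them has exactly one nonzero entry. So $u_j=u+\mu e_{\sigma(j)}$ for a permutation $\sigma$.

\emph{Step 3: $\sigma$ is the identity.}
For distinct $i,j,k$, equation \eqref{eq:sumproduct} gives $2(p_{ij}-p_{ik})=\mu(e_{\sigma(j)}-e_{\sigma(k)})$. Therefore
\[
z_j-z_k=\frac1C\,\Pi(\log p_{ij}-\log p_{ik})=\frac\mu C\,\Pi\bigl(\beta e_{\sigma(j)}-\beta'e_{\sigma(k)}\bigr)
\]
for some $\beta,\beta'>0$ depending on $i,j,k$. If $\mu/C<0$, then \eqref{eq:monotone} forces $\sigma(j)=k$ or $\sigma(k)=j$ for every pair. That requires $\binom K2\le K$, which is false. So $\mu/C>0$, and \eqref{eq:monotone} forces $\sigma(j)=j$ or $\sigma(k)=k$ for every pair. A permutation that moves at most one point is the identity. Hence $p_j=(u_j-(1-C)e_j)/C$ has the form \eqref{eq:affine}, and (a) follows from (ii). \qed

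\subsection{Proof of Theorem~\ref{thm:data} and Corollary~\ref{cor:conj}}

For $m\ge2$ we have $\sum_{|S|=m}y_Sy_S^\top=\binom{K-2}{m-1}I+\binom{K-2}{m-2}\one\one^\top$. Under hypothesis (1), for $t\ge0$ it follows that
\[
\Sigma+t\Pi=\Pi G_t\Pi,\qquad G_t=\diag(\nu_k+t)+\sum_S\tilde r_S\,y_Sy_S^\top .
\]
Apply the identity $x^{-1/2}=\frac1\pi\int_0^\infty t^{-1/2}(x+t)^{-1}dt$ to the eigenvalues of $\Sigma$ on $\one^\perp$. This gives
\[
L=\frac1\pi\int_0^\infty(\Pi G_t\Pi)^\dagger\,\frac{dt}{\sqrt t}.
\]
By Lemma~\ref{lem:laminar}, every off-diagonal entry of the integrand is negative. This proves \LapS. When all $\tilde r_S$ vanish, \eqref{eq:schur} gives \eqref{eq:weights}.

Under hypothesis (2), use $\|\Pi(e_j+e_k)\|^2=2(K-2)/K$ to get
\[
4L_{jk}=(e_j+e_k)^\top L(e_j+e_k)-(e_j-e_k)^\top L(e_j-e_k)
\le\frac{2(K-2)}{K\sqrt\kappa}-\frac2{\|\Sigma\|_\op^{1/2}}<0 .
\]

Now assume multiplicity-one imbalance. Each $\Sigma_m$ with $m\ge2$ is a multiple of $\Pi$. The matrix $\Sigma_1$ is not, because $(e_j-e_k)^\top\Sigma_1(e_j-e_k)=r_j+r_k$ and $K\ge3$. So $\Sigma$ is not a multiple of $\Pi$, and condition (b) of Theorem~\ref{thm:rigid} fails. Statements (1) and (2) of the corollary follow from Theorems~\ref{thm:main} and~\ref{thm:rigid}.

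For (3), suppose that $h_S=C_\tau W^\top y_S$ for all $|S|=m$ along a sequence $\tau\to0$. Eventually $\rank W=K-1$, so $b_S=C_\tau\Pi y_S$. In the limit, $Ly_S=C\,\Pi y_S$ for one constant $C$. The vectors $\Pi y_S$ with $|S|=m$ span $\one^\perp$. Hence $L=C\Pi$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:minority}}

Let $v=e_j-e_k$ and $\beta_S=v^\top b_S$. Then $\sum_Sr_S\beta_S^2=\|B^\top v\|^2\le2$, and
\begin{equation}\label{eq:contrast}
\tau\beta_S+|S|\bigl(p_S(j)-p_S(k)\bigr)=v^\top y_S,\qquad\sum_Sr_S(v^\top y_S)^2=\Delta_{jk}.
\end{equation}
If $w_j=w_k$, then $p_S(j)=p_S(k)$ for all observed $S$, so $\Delta_{jk}\le2\tau^2$.

Suppose that exchanging $j$ and $k$ preserves the counts and that $w_j\ne w_k$. By uniqueness, $A$ commutes with this transposition. Hence $Av=\alpha v$ with $\alpha=\|w_j-w_k\|^2/2>0$. From $BB^\top A=A$ we get $\|B^\top v\|^2=2$. Also $v^\top z_S=\alpha\beta_S$, so $p_S(j)-p_S(k)$ has the sign of $\beta_S$. By \eqref{eq:contrast}, $|v^\top y_S|\ge\tau|\beta_S|$, with strict inequality when $\beta_S\ne0$. Thus $\Delta_{jk}>2\tau^2$. This proves (1).

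Under multiplicity-one imbalance, $\Delta_{jk}=v^\top\Sigma v=\nu_j+\nu_k$. This settles the case $r_j=r_k$. Let $r_j\ne r_k$ and $w_j=w_k$. By Lemma~\ref{lem:kkt}(1), observed sets $U\cup\{j\}$ and $U\cup\{k\}$ with $j,k\notin U$ have the same feature. They also have the same count when $U\ne\emptyset$. So $W=BH^\top$ and \eqref{eq:contrast} give
\[
0=\tau(w_j-w_k)=\sum_Sr_S(v^\top y_S)h_S=(r_j-r_k)h_j .
\]
Hence $h_j=0$ and $\tau b_j=\Pi e_j$. It follows that $w_j=\tau W^\top b_j=\tau h_j=0$. \qed

\section{Technical Spectral Lemmas}\label{app:tech}

Define
\[
\mathcal B=\{X\in\R^{K\times N}:\one^\top X=0,\ \|X\|_\op\le1,\ Y-\tau X\ge0\},\qquad
\psi(X)=\sum_{l,i}\eta(Y_{li}-\tau X_{li}).
\]

\begin{lemma}[Entropic dual]\label{lem:dual}
The matrix $B$ maximizes $\psi$ on $\mathcal B$, and $N\min f=\ell_0+\psi(B)$. For every $X\in\mathcal B$ there is $\theta\in[0,1]$ with
\begin{equation}\label{eq:psi}
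\frac{\psi(X)}\tau=(T+1)\langle X,Y\rangle+\sum_{(l,i):\,Y_{li}=0}\eta(-X_{li})-\theta\tau K .
\end{equation}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:kkt} gives $B\in\mathcal B$. For $X\in\mathcal B$, apply Lemma~\ref{lem:gibbs} to the columns of $Y-\tau X$:
\[
N\min f=F(Z)\ge\ell_0+\psi(X)+\tau\bigl(\|Z\|_*-\langle X,Z\rangle\bigr)\ge\ell_0+\psi(X).
\]
Both inequalities are equalities at $X=B$.

If $Y_{li}=0$, the corresponding term of $\psi$ is $\tau T(-X_{li})+\tau\eta(-X_{li})$. If $Y_{li}=1$, it lies between $\tau X_{li}-\tau^2X_{li}^2$ and $\tau X_{li}$, because $x(1-x)\le\eta(x)\le1-x$ for $x\ge0$. The entries $-X_{li}$ of the first kind sum to $\langle X,Y\rangle$, and so do the entries $X_{li}$ of the second kind. Finally, $\|X\|_F^2\le K$.
\end{proof}

\begin{lemma}[Stability of the polar factor]\label{lem:stable}
Let $\tau<1$. Under \Lap, $B_*\in\mathcal B$ and $\delta^2\le2NK/(\sqrt\kappa\,T)$. Under \LapS, $\delta=O(1/T)$ and $0\le\psi(B)-\psi(B_*)=O(\tau/T)$.
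\end{lemma}

\begin{proof}
We have $B_*B_*^\top=L\Sigma L=\Pi$. So $B_*$ has centered columns and norm one, and its entries lie in $[-1,1]$. For $l\notin S$, $(Ly_S)(l)=-a_{lS}\le0$. Hence $B_*\in\mathcal B$ and $\psi(B)\ge\psi(B_*)$.

Since $\Sigma^{1/2}B_*=\Pi Y$, $\langle B_*,Y\rangle=\Tr\Sigma^{1/2}$ and $BB^\top\preceq I$,
\begin{equation}\label{eq:growth}
\begin{aligned}
\sqrt\kappa\,\delta^2&\le\langle B-B_*,\ \Sigma^{1/2}(B-B_*)\rangle\\
&=\Tr(\Sigma^{1/2}BB^\top)+\Tr\Sigma^{1/2}-2\langle B,Y\rangle\ \le\ 2\langle B_*-B,Y\rangle .
\end{aligned}
\end{equation}
On $[0,1]$ we have $0\le\eta\le1/e$. So \eqref{eq:psi} and $N\ge3$ give
\[
(T+1)\langle B_*-B,Y\rangle\le NK/e+K\le NK .
\]
With \eqref{eq:growth}, this proves the first bound.

Under \LapS, all entries of $Y-\tau B_*$ are positive. Write $\log(Y-\tau B_*)=T(Y-\one\one_N^\top)+E$. The entries of $E$ are $\log a_{lS}$ off the label sets and $O(\tau)$ on them, so $\|E\|_F=O(1)$. By concavity of $\psi$, the identity $\one^\top(B-B_*)=0$, and \eqref{eq:growth},
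\[
0\le\frac{\psi(B)-\psi(B_*)}\tau\le\langle\log(Y-\tau B_*),\ B-B_*\rangle\le\|E\|_F\,\delta-\frac{T\sqrt\kappa}2\,\delta^2 .
\]
Thus $\delta\le2\|E\|_F/(T\sqrt\kappa)$, and the right side is $O(1/T)$.
\end{proof}

\begin{remark}[A regularized bias]\label{rem:bias}
Add a bias $\beta\in\R^K$ to the logits, with penalty $\frac{\lambda_b}2\|\beta\|^2$, and put $R=\sqrt{\lambda_W\lambda_H}/\lambda_b$. Define $B$ from the biased logits. The proof of Lemma~\ref{lem:kkt} applies with $\beta$ held at its optimal value, and stationarity in $\beta$ gives $\beta=RB\one_N$. The proof of Lemma~\ref{lem:dual} then shows that $B$ maximizes $\psi(X)-\frac{\tau R}2\|X\one_N\|^2$ on $\mathcal B$. Under \Lap, therefore, $\psi(B)\ge\psi(B_*)-\tau RN/2$. So \eqref{eq:sum} and \eqref{eq:cut} hold with $\delta^2\le N(2K+R)/(\sqrt\kappa\,T)$. This tends to zero when $R$ stays bounded.
\end{remark}

\begin{lemma}[Scale of the minimizer]\label{lem:scale}
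For observed $S$, $k\in S$ and $l\notin S$,
\begin{equation}\label{eq:margin}
z_S(k)-z_S(l)=T-\log|b_S(l)|+\log\bigl(1-\tau b_S(k)\bigr).
\end{equation}
As $\tau\to0$, the quantities $\|W\|_F^2=\|H\|_F^2$ and $\|h_S\|^2$ are all $\Theta(T)$.
\end{lemma}

\begin{proof}
Identity \eqref{eq:margin} follows from $|S|p_S=y_S-\tau b_S$. For $|S|=m$ the loss is always at least $m\log m$, and
\[
\ell(T\Pi y_S,y_S)=m\log\bigl(m+(K-m)\tau\bigr)\le m\log m+K\tau .
\]
So for $\tau<1$, $F(Z)\le F(T\Pi Y)$ gives $\|W\|_F^2=\|H\|_F^2=\|Z\|_*\le T\Tr\Sigma^{1/2}+NK$. Conversely, \eqref{eq:margin} and $\|B\|_\op\le1$ give $\langle w_k-w_l,h_S\rangle\ge T+\log(1-\tau)$. Hence $\|h_S\|=\Omega(\sqrt T)$.
\end{proof}

\begin{lemma}[Signs for laminar families]\label{lem:laminar}
Let $G=G_0+\sum_S\tilde r_Sy_Sy_S^\top$, where $G_0$ is diagonal and positive definite, $\tilde r_S>0$, and $S$ ranges over a laminar family. Then all off-diagonal entries of $(\Pi G\Pi)^\dagger$ are negative.
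\end{lemma}

\begin{proof}
We first show that $G^{-1}$ has nonpositive off-diagonal entries and positive row sums. This holds for $G_0$. Add the sets in order of increasing size. When $S$ is added, the current matrix $G'$ is block diagonal with respect to $S$ and its complement. So $v=G'^{-1}y_S$ equals $G'^{-1}\one$ on $S$ and zero elsewhere. The new inverse is
\[
G'^{-1}-\frac{\tilde r_S\,vv^\top}{1+\tilde r_S\one^\top v}.
\]
Its off-diagonal entries remain nonpositive. The row sums in $S$ are divided by $1+\tilde r_S\one^\top v$, and the others are unchanged. This completes the induction. Now
\begin{equation}\label{eq:schur}
(\Pi G\Pi)^\dagger=G^{-1}-\frac{G^{-1}\one\one^\top G^{-1}}{\one^\top G^{-1}\one},
\end{equation}
because the right side $M$ is symmetric and satisfies $M\one=0$ and $\Pi GM=\Pi$. Every entry of the subtracted matrix is positive.
\end{proof}

\section{Standard Tool Lemmas from Prior Work}\label{app:tools}

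Versions of the next lemma appear in \citet{zhu}, \citet{seli}, \citet{hong} and \citet{zhao}. Centering and within-group collapse for this model are in \citet{ma}. We include the short proof.

\begin{lemma}[Optimality conditions]\label{lem:kkt}
Every global minimizer has the following properties.
\begin{enumerate}
\item[(1)] The feature of a sample with label set $S$ is the unique minimizer of
\[
h\mapsto|S|\log\sum_le^{w_l^\top h}-\Bigl\langle\sum_{k\in S}w_k,\ h\Bigr\rangle+\frac\tau2\|h\|^2 .
\]
\item[(2)] $H=W^\top B$ and $W=BH^\top$. Consequently $\Pi W=W$, $Z=AB$, $A=ZB^\top=BB^\top A$, $A^2=ZZ^\top$, and $\langle B,Z\rangle=\|Z\|_*=\|W\|_F^2=\|H\|_F^2$.
\item[(3)] $Z$ minimizes $F(X)=Ng(X)+\tau\|X\|_*$ over $\R^{K\times N}$, and it is the only minimizer with centered columns. In particular $\|B\|_\op\le1$, and $Z,A,B$ do not depend on the choice of $(W,H)$.
\end{enumerate}
\end{lemma}

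\begin{proof}
For fixed $W$, the objective $Nf$ is a constant plus a sum of the strictly convex functions in (1). The first two identities in (2) say that $\nabla f=0$. They imply $W^\top W=W^\top BH^\top=HH^\top$. The remaining identities follow by substitution, using $\one^\top B=0$ and $\|Z\|_*=\Tr A$.

For (3), recall that a matrix $X$ of rank at most $d$ satisfies
\[
\|X\|_*=\min_{W'H'=X}\tfrac12\bigl(\|W'\|_F^2+\|H'\|_F^2\bigr),
\]
where the factors have inner dimension $d$ \citep[Lemma~5.1]{recht}. For any $X$, we have $F(\Pi X)\le F(X)$ and $\rank\Pi X\le K-1\le d$. So $Z$ minimizes $F$. Since $N\nabla g(Z)=-\tau B$, the matrix $B$ is a subgradient of the nuclear norm at $Z$, and $\|B\|_\op\le1$. Uniqueness holds because $g$ is strictly convex on matrices with centered columns. Finally, $Z$ determines $B$ and $A=(ZZ^\top)^{1/2}$.
\end{proof}

\begin{lemma}[Gibbs inequality]\label{lem:gibbs}
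Let $|S|=m$, $x\ge0$ and $\one^\top x=m$. For every $z\in\R^K$,
\[
\ell(z,y_S)\ge m\log m+\sum_l\eta\bigl(x(l)\bigr)-\langle y_S-x,z\rangle,
\]
with equality if and only if $x=m\softmax(z)$.
\end{lemma}

\begin{proof}
The difference of the two sides is $m\,\mathrm{KL}\bigl(x/m\,\|\,\softmax(z)\bigr)$.
\end{proof}

\end{document}
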